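# Finding facets of a non-empty orthogonal array polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulutoglu used symmetry to restrict the dimension of the convex hull of all orthogonal arrays with given parameters. We ask whether symmetry can also certify facets, without constructing an array and without knowing the dimension. We show that it can, for every strength. For index one and at least three symbols, every non-negativity constraint defines a facet whenever the polytope is non-empty and the strength is less than the number of columns. This extends to larger indices under an explicit condition. For index one, every maximal clique inequality is either a defining equation or a facet, provided an array with some additional columns exists. For $k-2$ mutually orthogonal Latin squares of order $n\ge\max\{5,k\}$, no additional column is needed. Finally, for every strength and index, the facets that distinguish only $m$ symbols stabilize once the number of symbols exceeds a constant multiple of $m$. They then correspond to the facets of a fixed packing polytope, with two explicit families removed.

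## 1. Introduction

Let $k>s\ge1$ and $\lambda\ge1$ be integers, and let $\Sigma_n=\{0,\dots,n-1\}$. A *word* is an element of $\Sigma_n^k$. A *partial word* assigns symbols to a subset of the columns $[k]=\{1,\dots,k\}$. We regard words and partial words as sets of (column, symbol) pairs, so $|v\cap y|$ counts the columns in which $v$ and $y$ agree. For $x\in\mathbb R^{\Sigma_n^k}$ and a partial word $M$, put $x(M)=\sum_{y\supseteq M}x(y)$.

**Definition 1.** An *orthogonal array* $\mathrm{OA}(\lambda n^s,k,n,s)$ is a multiset of words, called rows, whose frequency vector satisfies
$$x(M)=\lambda\quad\text{for all }M\text{ with }|M|=s,\qquad x\ge0,\qquad x\text{ integral}.\tag{1}$$
We identify an array with its frequency vector. The *orthogonal array polytope* $P=P^{(k,s,\lambda)}_{n;I}$ is the convex hull of all solutions of (1).

For $\lambda=1$, this is the $(k,s)$ assignment polytope of Appa, Magos and Mourtos [1]. Bulutoglu [5] used the action of $S_n\wr S_k$ to restrict $\dim P$, motivated by the role of the dimension in recognizing facets. Lee [11] determined $\dim P$ for $\lambda=1$, prime powers $n$ and $k\le n+1$, and found cases in which it is smaller than the dimension of the linear relaxation.

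Less is known about the facets themselves. The facets of the linear relaxation were studied in [7]. Table 1 lists the closest results for $P$. All of them have $\lambda=1$ and $s\le2$, and we know of no general facet theorem for $P$ when $s\ge3$.

**Table 1.** Earlier results on facets of $P$.

| $(k,s)$ | Facets | Reference |
|---|---|---|
| $(3,1)$ | non-negativity, cliques, further families | Balas and Saltzman [3], Gwan and Qi [9] |
| $(3,2)$ | particular families | Euler, Burkard and Grommes [6] |
| $(4,2)$ | cliques | Appa et al. [2] |
| $(k,1)$, $(k,2)$ | particular classes of cliques | Appa et al. [1], Magos and Mourtos [12] |

We ask which facets can be deduced from the symmetries of $P$ and the mere existence of arrays. Two more definitions are needed to state the answer.

**Definition 2.** A *clique* is a set $K$ of words, any two of which agree in at least $s$ columns. A *star* is the set of all words containing a given partial word of size $s$. For $\lambda=1$, the *clique inequality* $\sum_{y\in K}x(y)\le1$ is valid for $P$. For a star, it holds with equality by (1).

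**Definition 3.** Let $G=(S_n)^k$ permute the symbols separately in each column. For $1\le m<n$, let $G_m$ be the subgroup fixing every symbol of $\Sigma_m$ in every column. The *$m$-trace* of a word is the partial word formed by its entries in $\Sigma_m$. Let $W_m$ be the set of partial words over $\Sigma_m$ of size at least $s+1$. Define a linear map $\pi_m$ to $\mathbb R^{W_m}$ by letting $(\pi_mx)(w)$ be the sum of $x(y)$ over the words $y$ with $m$-trace $w$. The *packing polytope* $Q_m$ is the convex hull of the integer vectors $z\in\mathbb R^{W_m}$ with $z\ge 0$ and
$$\sum_{w\supseteq M}z(w)\le\lambda\quad\text{for all }M\text{ over }\Sigma_m\text{ with }|M|=s.\tag{2}$$
A facet of $Q_m$ is *essential* unless it is defined by an inequality (2), or by $z(w)\ge0$ with $|w|<k$.

The polytope $Q_m$ does not depend on $n$. Our main result is as follows.

**Theorem 1.** *Suppose that $P\neq\emptyset$.*

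*(i) Let $n\ge\lambda+2$. Assume that $n>\lambda(s+1)$, or that $n\nmid\lambda\binom{d-1}{s}$ for every integer $d$ with $s+2\le d\le s+\log_2\lambda$. Then $x(v)\ge0$ defines a facet of $P$ for every word $v$.*

*(ii) Let $\lambda=1$ and $n\ge5$. If $s=2$, assume that $k\le n$. If $s\ge3$, assume that an $\mathrm{OA}(n^s,k',n,s)$ exists for $k'=\max\{k+s-1,\,6s\}$. Then the inequality of every maximal clique other than a star defines a facet of $P$.*

*(iii) There is a constant $C=C(k,s,\lambda)$ with the following property. For $m\ge1$ and $n\ge C(m+1)$, the map $\Phi\mapsto P\cap\pi_m^{-1}(\Phi)$ is a bijection from the essential facets of $Q_m$ onto the $G_m$-invariant facets of $P$. One may take $C=k$ if $s=1$, and $C=2$ if $(k,s,\lambda)=(3,2,1)$.*

The divisibility condition in (i) is vacuous for $\lambda\le3$. Thus (i) covers every non-empty assignment polytope with $n\ge3$ and $k>s$, including the exceptional ones in [11].

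For $s\ge3$, extended Reed–Solomon codes supply the array required in (ii) for all prime powers $n\ge\max\{k+s-2,6s-1\}$. The array also exists for all sufficiently large $n$, by Theorem 3 below. Example 1 shows that non-emptiness alone does not suffice in (ii).

For $s\le2$, parts (i) and (ii) overlap with Table 1, but (ii) treats all maximal cliques at once, without classifying them. The general case of (iii) uses a decomposition theorem of Keevash [10]. The other proofs are elementary.

In Section 2 we prove two lemmas on the ANOVA components of sparse functions. Section 3 proves (i). Section 4 finds all equations that hold once a row is fixed, and Section 5 deduces (ii). Section 6 proves (iii), and Section 7 gives examples and remaining questions.

We write $y_A$ for the restriction of $y$ to a set $A$ of columns, and $0_A$ for the all-zero partial word on $A$. The vector $e_M$ is the indicator of the words containing $M$, so $x(M)=e_M^\top x$. Unit vectors are denoted by $\delta$ with a subscript.

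## 2. Sparse functions in the ANOVA decomposition

Let $E_i$ be the orthogonal projection that averages a function over its $i$th variable. The ANOVA projections are
$$\Pi_u=\prod_{i\in u}(I-E_i)\prod_{i\notin u}E_i\qquad(u\subseteq[k]).$$
They are mutually orthogonal, sum to $I$, and commute with $G$.

Let $D=\mathrm{Span}\{e_M:|M|\le s\}$. For each $p\in D$, the function $p^\top x$ is constant on $P$. For any *reference word* $o$, the vectors $e_M$ with $M\cap o=\emptyset$ form a tensor product basis of $\mathbb R^{\Sigma_n^k}$. Those with $|M|\le s$ form a basis of $D$.

Averaging an array over $G$ shows that $P$ contains a strictly positive point. Also, the coordinate sum is a non-zero constant on $P$, so every affine function on $P$ is the restriction of a linear one. This gives the following criterion.

**Facet criterion.** Suppose that $\ell^\top x\le0$ defines a non-empty proper face $F$ of $P$. Then $F$ is a facet if and only if, for every $f\in F^\perp$, the function $f^\top x$ is a multiple of $\ell^\top x$ on $P$.

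For a finite set $\Gamma$ and a function $\psi$ on $\Gamma^u$, the *top component* of $\psi$ is $\prod_{i\in u}(I-E_i)\psi$, with averages taken over $\Gamma$. The image of this projection is spanned by the vectors $\bigotimes_i(\delta_{a_i}-\delta_{b_i})$. Hence the top component vanishes exactly when the alternating sum of $\psi$ over every box $\prod_i\{a_i,b_i\}$ is zero. A *line* is obtained by fixing all variables but one.

For any commuting orthogonal projections $E_i$, simultaneous diagonalization gives
$$\prod_i(I-E_i)\psi=0\quad\Longrightarrow\quad\|\psi\|^2\le\sum_i\|E_i\psi\|^2.\tag{3}$$

**Lemma 1.** *Let $d\ge s+1$ and $|\Gamma|>\lambda(s+1)$. Suppose that each partial word of size $s$ lies in at most $\lambda$ members of $S\subseteq\Gamma^d$. Then every non-zero function $\psi$ supported on $S$ has a non-zero top component.*

*Proof.* Choose $c$ with $\psi(c)\ne0$. At most $\lambda$ members of $S$ agree with $c$ in the first $s+1$ columns. For each $i>s+1$, choose a symbol $b_i$ that none of them has in column $i$.

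Take the alternating sum of $\psi$ over $\prod_{i>s+1}\{c_i,b_i\}$. This gives a function $\psi'$ on $\Gamma^{s+1}$ with $\psi'(c_1,\dots,c_{s+1})=\psi(c)\neq0$. It has at most $\lambda$ non-zero values on each line, so the Cauchy–Schwarz inequality gives $\|E_i\psi'\|^2\le\lambda\|\psi'\|^2/|\Gamma|$. By (3), some box sum of $\psi'$ is non-zero. This is also a box sum of $\psi$. ∎

The $J$-characteristic of an array $x$ at $u$ is $J_u=n^k\Pi_ux$, which we view as a function on $\Sigma_n^u$. It vanishes when $1\le|u|\le s$. For $d=|u|>s$, Bulutoglu [5, Theorem 3] proved that $J_u/n^s$ is integer-valued and
$$J_u(y)/n^s\equiv(-1)^{d-s}\lambda\binom{d-1}{s}\pmod n\qquad\text{for all }y.\tag{4}$$

**Lemma 2.** *Assume the hypotheses of Theorem 1(i). Let $x$ be an array, let $d=|u|>s$, and let $S$ be the set of restrictions of its rows to $u$. If $J_u$ is supported on $S$, then $J_u=0$.*

*Proof.* Suppose that $J_u$ is non-zero and supported on $S$.

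The function $\xi(y)=x(y)$, $y\in\Sigma_n^u$, has top component $n^{-d}J_u$. Thus $\xi-n^{-d}J_u$ is supported on $S$, has top component zero, and has sum $\lambda n^s\neq0$. Lemma 1 gives $n\le\lambda(s+1)$.

Next, fix $s$ coordinates of a point at which $J_u\ne0$. The resulting function of $d-s$ variables is non-zero and sums to zero on every line. By induction on the number of variables, it has at least $2^{d-s}$ non-zero values. Hence $2^{d-s}\le\lambda$.

Finally, $|S|\le\lambda n^s<n^d$, so $J_u$ has a zero. By (4), $n$ divides $\lambda\binom{d-1}s$. Since $\lambda<n$, this forces $d\ge s+2$. Both alternatives in the hypothesis therefore fail, a contradiction. ∎

## 3. The non-negativity constraints

Fix a word $v$. Let $H$ be its stabilizer in $G$, and let $F=\{x\in P:x(v)=0\}$.

**Lemma 3.** *Let $n\ge\lambda+2$ and $f\in F^\perp$. Then $f^\top hx=f^\top x$ for every array $x$ and every $h\in H$.*

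*Proof.* It suffices to treat the transposition $\tau$ of two symbols $a,b\ne v_i$ in a column $i$. Write $y^{i\to j}$ for $y$ with its $i$th entry replaced by $j$, and put
$$\Theta(j,j')=\sum_{y:\,y_i=j}x(y)f(y^{i\to j'}),\qquad\Delta(j)=\Theta(j,a)-\Theta(j,b).$$
For a permutation $\sigma$ of the symbols in column $i$, we have $f^\top\sigma x=\sum_j\Theta(j,\sigma(j))$.

Suppose that $v^{i\to j_0}$ is not a row of $x$. Given distinct $j,j'\neq j_0$, choose $\sigma$ sending $j_0,j,j'$ to $v_i,a,b$. Both $\sigma x$ and $\tau\sigma x$ lie in $F$, so
$$0=f^\top\sigma x-f^\top\tau\sigma x=\Delta(j)-\Delta(j').$$
Thus $\Delta$ is constant on $\Sigma_n\setminus\{j_0\}$.

A line contains at most $\lambda$ rows, so there are at least two choices of $j_0$. Since $n\ge3$, the function $\Delta$ is constant on $\Sigma_n$. Hence $f^\top x-f^\top\tau x=\Delta(a)-\Delta(b)=0$. ∎

**Proof of Theorem 1(i).** Every array omits a word, and $G$ is transitive on words, so $F\neq\emptyset$. The face $F$ is proper because $P$ has a positive point.

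Let $f\in F^\perp$. By Lemma 3, averaging $f$ over $H$ does not change $f^\top x$ on $P$. We may therefore assume that $f(y)$ depends only on $y\cap v$, so that $f=\sum_{A\subseteq[k]}\beta_Ae_{v_A}$. Define
$$(Tx)(y)=\sum_A\beta_A\,x(y_A).$$
Then $f^\top x=(Tx)(v)$. The operator $T$ is a polynomial in the $E_i$, so $T=\sum_ua_u\Pi_u$ for some scalars $a_u$.

Let $x$ be an array, and suppose that $x(y)=0$. Choose $g\in G$ with $gy=v$. Then $gx\in F$, so $(Tx)(y)=(Tgx)(v)=0$. Consequently
$$\psi=Tx-a_\emptyset x=\sum_{|u|>s}(a_u-a_\emptyset)\Pi_ux$$
is supported on the rows of $x$.

If $\psi\neq0$, choose a minimal $u$ with $\Pi_u\psi\ne0$. Then
$$\Big(\prod_{i\notin u}E_i\Big)\psi=\sum_{u'\subseteq u}\Pi_{u'}\psi=(a_u-a_\emptyset)\Pi_ux\neq0.$$
So $J_u$ is non-zero and supported on the restrictions of the rows, contrary to Lemma 2.

Hence $f^\top x=a_\emptyset x(v)$ for every array $x$, and the facet criterion applies. ∎

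## 4. The equations that hold after fixing a row

In this section and the next, we assume the hypotheses of Theorem 1(ii). For a word $v$, let
$$N_v=\{y:|y\cap v|\le s-1\}.$$
If an array contains $v$, then all its other rows lie in $N_v$. We show that fixing $v$ forces no linear equations beyond the evident ones.

**Theorem 2.** *If $f^\top x$ is constant on the arrays containing $v$, then $f$ agrees on $N_v$ with a member of $D$.*

We use two standard facts. Let $r\ge2t\ge2$, and let $\partial$ map functions on the $t$-subsets of an $r$-set to functions on its $(t-1)$-subsets by $(\partial\phi)(B')=\sum_{B\supset B'}\phi(B)$.

* The kernel of $\partial$ is spanned by the vectors obtained as follows [8]. Choose $t$ disjoint pairs $\{a_j^0,a_j^1\}$, put $B_\epsilon=\{a_1^{\epsilon_1},\dots,a_t^{\epsilon_t}\}$, and form $\sum_{\epsilon\in\{0,1\}^t}(-1)^{|\epsilon|}\delta_{B_\epsilon}$.
* The matrix $\partial^\top\partial-tI$ is the adjacency matrix of the Johnson graph. Hence the non-zero eigenvalues of $\partial^\top\partial$ are $(t-j)(r-t-j+1)$ for $0\le j<t$ [4, Section 9.1]. The least of them is $r-2t+2$.

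*Proof of Theorem 2.* We may take $v=\mathbf0$. Expand $f=\sum_Mf_Me_M$ using the reference word $(1,\dots,1)$, so that no $M$ contains the symbol $1$. Call such an $M$ *free* if $|M|\ge s+1$ and $M$ has at most $s-1$ zeros.

If $M$ is not free, then either $e_M\in D$ or $e_M$ vanishes on $N_v$. In both cases $x(M)$ is constant on the arrays containing $\mathbf 0$. We may therefore assume that only free $M$ occur, and we must prove that $f=0$.

Suppose that $f\neq 0$. Write each $M$ with $f_M\ne0$ as $U\cup0_B$, where $U$ has no zeros. Note that $|U|\ge2$. Fix such a $U$ of maximum size, and let $u$ be its set of columns. For $B\subseteq[k]\setminus u$, put $b_B=f_{U\cup0_B}$. Some $b_B$ is non-zero, and
$$b_B\neq0\quad\Longrightarrow\quad s+1-|u|\le|B|\le s-1.$$
Let $\Gamma=\Sigma_n\setminus\{0\}$. We claim that, for every array $x$ containing $\mathbf0$,
$$\psi_x(y)=\sum_Bb_B\,x(y\cup0_B)\quad(y\in\Gamma^u)\qquad\text{has top component zero.}\tag{5}$$

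For $i\in u$, let $\tau_i$ transpose the symbols $U_i$ and $1$ in column $i$. These maps permute the arrays containing $\mathbf0$, so $\prod_{i\in u}(I-\tau_i)f$ is orthogonal to all such arrays. The product kills $e_M$ unless $M\supseteq U$. By the choice of $U$, only the terms $M=U\cup0_B$ remain. Thus the alternating sum of $\psi_x$ over $\prod_i\{U_i,1\}$ is zero. Permuting the non-zero symbols of $x$ gives the same conclusion for every box, which proves (5).

**Case 1: $s\le2$.** Fix an array $x$ containing $\mathbf0$.

First suppose that $|u|\ge s+1$. Since $|\Gamma|\ge4>s+1$, Lemma 1 and (5) give $\psi_x=0$. The number of rows without zeros is $n-1$ if $s=1$, and is
$$n^2-1-k(n-1)=(n-1)(n+1-k)>0$$
if $s=2$. Evaluating $\psi_x$ at the restriction of such a row gives $b_\emptyset=0$. If $s=2$, then each $j\notin u$ is the only zero position of some row, which gives $b_{\{j\}}=0$. So all $b_B$ vanish, a contradiction.

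The remaining possibility is $s=|u|=2$. Then $\psi_x=\sum_{j\notin u}b_{\{j\}}X_j$, where $X_j(y)=x(y\cup0_{\{j\}})$. The $X_j$ are permutation matrices of order $n-1$ with disjoint supports. A matrix with constant line sums and top component zero is constant. Since $k-2<n-1$, the matrix $\psi_x$ has a zero entry. Hence $\psi_x=0$, and again all $b_B$ vanish.

**Case 2: $s\ge3$.** Let $Y$ be an $\mathrm{OA}(n^s,k',n,s)$ containing the zero word. Fixing the symbols in $s-2$ columns and deleting those columns gives an index-one array of strength two. Hence $k'-s+2\le n+1$, and so $n\ge5s+1$.

Put $R=[k']\setminus u$. For $y\in\Gamma^u$ and $B\subseteq R$, let $\phi(y,B)$ count the rows of $Y$ containing $y\cup0_B$. Choose $B^*$ of maximum size $t$ with $b_{B^*}\ne0$. We claim that, for any $t$ disjoint pairs in $R$,
$$\chi(y)=\sum_\epsilon(-1)^{|\epsilon|}\phi(y,B_\epsilon)\qquad\text{has top component zero.}\tag{6}$$

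Each injection $\theta:[k]\to[k']$ fixing $u$ pointwise selects from $Y$ an array $x$ with $\psi_x=\sum_Bb_B\phi(\cdot,\theta(B))$. Let $\theta$ send the $j$th element of $B^*$ to $a_j^{\epsilon_j}$. On $[k]\setminus(u\cup B^*)$, choose $\theta$ independently of $\epsilon$ and avoiding all the pairs. This is possible because $k'\ge k+t$. In the alternating sum over $\epsilon$, every term with $B\not\supseteq B^*$ cancels, leaving $b_{B^*}\chi$. Thus (5) implies (6).

First suppose that $|u|\ge s+1$. We have $|R|\ge k-|u|+s-1\ge t+s-1$. Choose a non-zero row $c$ of $Y$ that vanishes in $s-1$ columns of $R$. It has no other zeros. Choose the $a_j^0$ among these columns, and the $a_j^1$ among the other columns of $R$. Then $\chi(c_u)=1$, and $\chi$ is supported on restrictions of rows of $Y$. Lemma 1 now contradicts (6).

Now suppose that $|u|\le s$, so that $1\le t\le s-1$. Choose $R'\subseteq R$ of size $r=4s+t$, which is possible since $|R|\ge5s$. Restrict $\phi$ to $\Gamma^u\times\binom{R'}t$. Let $E_0$ be the orthogonal projection onto $(\ker\partial)^\perp$, acting on the second variable. By (6),
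$$(I-E_0)\prod_{i\in u}(I-E_i)\phi=0.$$
So (3) and the eigenvalue bound give
$$\|\phi\|^2\le\sum_{i\in u}\|E_i\phi\|^2+\frac{\|\partial\phi\|^2}{r-2t+2}.\tag{7}$$

Since $|u|+t-1\ge s$, a partial word of size $|u|+t-1$ lies in at most one row. Hence $\phi$ is $0/1$-valued and has at most one $1$ on each line in a direction $i\in u$. This gives $\|E_i\phi\|^2=\|\phi\|^2/(n-1)$. For the same reason,
$$\|\partial\phi\|^2=t\sum_{\phi(y,B)=1}\big(1+\zeta(y,B)\big),$$
where $\zeta(y,B)$ counts the zeros in $R'\setminus B$ of the row containing $y\cup0_B$.

Fix $B$. Exactly $n^{s-t}$ rows vanish on $B$, and $n^{s-t-1}$ of them vanish in any given further column. So at least $(n-s)n^{s-t-1}$ points $y$ have $\phi(y,B)=1$. The sum of $\zeta(y,B)$ over these points is at most $4s\,n^{s-t-1}$.

As $n-s>4s$, we obtain $\phi\ne0$ and $\|\partial\phi\|^2\le2t\|\phi\|^2$. Also $r-2t+2>3t$. Now (7) yields
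$$1\le\frac{s}{n-1}+\frac23\le\frac15+\frac23,$$
a contradiction. ∎

The proof shows that the vectors $f$ with $f^\top x$ constant on the face are exactly the combinations of the non-free $e_M$. Counting the free $M$ gives the following.

**Corollary 1.** *The face $x(v)=1$ of $P$ has dimension*
$$\sum_{d=s+1}^k\binom kd\sum_{t=0}^{s-1}\binom dt(n-2)^{d-t}.$$

## 5. The clique inequalities

Theorem 2 gives one member of $D$ for each word of a clique. We next show that a single member of $D$ serves for all of them. Let $I_v=\mathrm{Span}\{e_{v_A}:|A|=s\}$. This is a subspace of $D$ whose members vanish on $N_v$.

**Lemma 4.** *(a) If $p\in D$ vanishes on $N_v\cap N_{v'}$, then $p\in I_v+I_{v'}$.*

*(b) Let $K$ be any non-empty set of words. Suppose that, for each $v\in K$, the function $f$ agrees on $N_v$ with some $p_v\in D$. Then $f$ agrees on $\bigcup_{v\in K}N_v$ with a single $p\in D$.*

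*Proof.* (a) Choose a reference word $o$ disjoint from $v$ and $v'$, and expand $p=\sum_{|M|\le s}\alpha_Me_M$. Suppose that $M$ is not an $s$-element subset of $v$ or of $v'$. Completing $M$ by entries of $o$ gives a word in $N_v\cap N_{v'}$. Evaluating $p$ there gives $\sum_{M'\subseteq M}\alpha_{M'}=0$. Induction on $|M|$ now gives $\alpha_M=0$.

(b) Fix an $s$-set $A$ of columns. For up to three distinct partial words $M$ on $A$, the vectors $\Pi_Ae_M$ are linearly independent. Indeed, since $n\ge4$, each of these partial words is a corner of a box that contains none of the others. Also, $\Pi_Ae_M=0$ if $M$ has size $s$ and a different set of columns.

Consider the affine lines
$$L_v=\Pi_Ap_v+\mathbb R\,\Pi_Ae_{v_A}\qquad(v\in K).$$
By (a), we have $p_v-p_{v'}\in I_v+I_{v'}$, so any two of these lines meet. In particular, $L_v=L_{v'}$ if $v_A=v'_A$. Three distinct lines have independent directions, so they are not coplanar, and must be concurrent. Hence all the $L_v$ have a common point.

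Add a suitable multiple of $e_{v_A}$ to each $p_v$, and do this for every $A$. This does not change $p_v$ on $N_v$, and it makes $\Pi_Ap_v$ independent of $v$ for every $s$-set $A$. Now $p_v-p_{v'}$ lies in $I_v+I_{v'}$ and is killed by all these $\Pi_A$. By the independence noted above, $p_v=p_{v'}$. ∎

**Proof of Theorem 1(ii).** Let $K$ be a maximal clique with indicator $1_K$. Its inequality defines a non-empty face $F$, which contains every array meeting $K$. By maximality, $\bigcup_{v\in K}N_v$ is the complement of $K$.

Let $f\in F^\perp$. By Theorem 2 and Lemma 4(b), there is $p\in D$ such that $f-p$ is supported on $K$. Let $\gamma$ be the constant value of $p^\top x$ on $P$. Each $v\in K$ lies in some array, and that array has no other row in $K$. Hence $(f-p)(v)=-\gamma$, and
$$f^\top x=\gamma\,(1-1_K^\top x)\qquad(x\in P).$$
By the facet criterion, $F$ is a facet unless $F=P$.

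Suppose that $F=P$. Then Theorem 2 applies to $1_K$ at every word. Applying Lemma 4(b) to the set of all words gives $1_K\in D$. Fix $v\in K$. Since $1_K$ vanishes on $N_v$, Lemma 4(a) gives $1_K=\sum_{|A|=s}\alpha_Ae_{v_A}$.

Choose $A$ with $\alpha_A\ne0$. Every word $y$ with $y\cap v=v_A$ then belongs to $K$. Given $w\in K$, choose such a $y$ that differs from $w$ in every column outside $A$. As $|y\cap w|\ge s$, we get $w\supseteq v_A$. So $K$ is contained in a star, and equals it by maximality. ∎

## 6. The facets that distinguish few symbols

Let $\mathcal H_n$ be the set of partial words of size $s$ over $\Sigma_n$. A multiset of its elements is *balanced* if it has the following property for every partial word $L$ with $|L|\le s$. The number of members that contain $L$ and have column set $A$ is the same for all $s$-sets $A$ containing the columns of $L$. This condition is linear in the multiplicities.

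We use the following special case of [10, Theorem 1.7]. The degree condition below implies the typicality hypothesis of that theorem when $\varepsilon$ is small.

**Theorem 3 (Keevash).** *For $k>s\ge2$ there are $\varepsilon>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\mathcal G\subseteq\mathcal H_n$ be balanced. Suppose that every partial word of size $s-1$ extends, in each further column, to at least $(1-\varepsilon)n$ members of $\mathcal G$. Then there is a set of words whose restrictions of size $s$ partition $\mathcal G$.*

**Lemma 5.** *There is $C=C(k,s,\lambda)\ge2$ such that $\pi_m(P)=Q_m$ whenever $n\ge Cm$. One may take $C=k$ if $s=1$, and $C=2$ if $(k,s,\lambda)=(3,2,1)$.*

*Proof.* The inclusion $\pi_m(P)\subseteq Q_m$ is immediate. Let $z$ be an integer point of $Q_m$. Form a multiset $\mathcal W$ with $z(w)$ copies of each $w\in W_m$, and with as many copies of each $M\in\mathcal H_m$ as the slack in (2). Every $M\in\mathcal H_m$ then lies in exactly $\lambda$ members of $\mathcal W$.

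Suppose that $s=1$ and $n\ge km$. Then $|\mathcal W|\le\lambda km\le\lambda n$. Add empty partial words to obtain $\lambda n$ rows. Fill the empty cells of each column by using each symbol outside $\Sigma_m$ exactly $\lambda$ times. This gives an array $x$ with $\pi_mx=z$.

Suppose that $(k,s,\lambda)=(3,2,1)$. Then $z$ is a partial Latin square of order $m$. Fill its empty cells from a Latin square on the symbols $m,\dots,2m-1$. By Ryser's theorem [14], an $m\times m$ Latin rectangle on $n$ symbols extends to a Latin square of order $n$ if each symbol occurs at least $2m-n$ times. So for $n\ge2m$ we obtain an array $x$ with $\pi_mx=z$.

Now let $s\ge2$ be arbitrary, and put $q=\lambda k2^km$. Complete the members of $\mathcal W$ to words, one at a time, using symbols from $\Sigma_{m+q}\setminus\Sigma_m$. We require that no two completed words share a partial word of size $s$ outside $\mathcal H_m$.

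To see that this is possible, complete the next member $w$ uniformly at random. Let $A$ be an $s$-set in which $w$ has $i\ge1$ empty columns. The part of $w$ in $A$ has at most $(km)^i$ extensions in $\mathcal H_m$, so it lies in at most $\lambda(km)^i$ members of $\mathcal W$. The probability of agreeing on $A$ with an earlier word is therefore at most $\lambda(km/q)^i\le2^{-k}$. There are fewer than $2^k$ sets $A$, so a suitable completion exists.

The completed words cover each member of $\mathcal H_m$ exactly $\lambda$ times. Their other restrictions of size $s$ form a set $\mathcal E\subseteq\mathcal H_{m+q}\setminus\mathcal H_m$, each member of which is covered once.

The sets $\mathcal H_n$ and $\mathcal H_m$ are balanced, as is the set of restrictions of any one word. By linearity, so are $\mathcal E$ and
$$\mathcal G_1=\mathcal H_n\setminus\mathcal H_m,\qquad\mathcal G_2=\mathcal G_1\setminus\mathcal E.$$
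Both $\mathcal G_i$ contain $\mathcal H_n\setminus\mathcal H_{m+q}$. So Theorem 3 applies to them if $n\ge\max\{n_0,(m+q)/\varepsilon\}$, which holds for $n\ge Cm$ with $C$ suitably large.

Take the completed words, $\lambda-1$ copies of the set of words for $\mathcal G_1$, and one copy of the set for $\mathcal G_2$. Together they form an array $x$. The added rows have $m$-traces of size less than $s$, so $\pi_mx=z$. ∎

The next lemma reduces a facet test on $n$ symbols to one on $m+1$ symbols.

**Lemma 6.** *Every non-zero $G_m$-invariant subspace of $\mathbb R^{\Sigma_n^k}$ contains a non-zero vector fixed by $G_{m+1}$.*

*Proof.* Take $f$ in the subspace and a word $y$ with $f(y)\ne0$. After applying an element of $G_m$, we may assume that $y\in\Sigma_{m+1}^k$. Averaging $f$ over $G_{m+1}$ then preserves its value at $y$. ∎

The polytope $Q_m$ is full-dimensional, since it contains $0$ and all unit vectors. View it as a subset of $Q_{m+1}$ by adding zero coordinates.

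For $w'\in W_{m+1}$, let $w$ be obtained by erasing all entries equal to $m$. Define a linear map $\rho$ by $\rho\delta_{w'}=\delta_w$ if $|w|>s$, and $\rho\delta_{w'}=0$ otherwise. Then $\pi_m=\rho\pi_{m+1}$. The following is a lifting argument of the kind familiar for set packing polytopes [13].

**Lemma 7.** *Let $a^\top z\le\beta$ define an essential facet $\Phi$ of $Q_m$. Then every affine equation valid on $Q_{m+1}\cap\rho^{-1}(\Phi)$ is a multiple of $a^\top\rho z'=\beta$.*

*Proof.* Let the equation be $b^\top z'=\gamma$. It holds on $\Phi$. After subtracting a multiple of $a^\top\rho z'=\beta$, we may therefore assume that $\gamma=0$ and that $b$ vanishes on $W_m$.

Let $w'\in W_{m+1}\setminus W_m$, and let $w$ be as above, so $|w|<k$. Choose a vertex $z$ of $\Phi$ as follows.

* If $|w|>s$, require $z(w)\ge1$.
* If $|w|=s$, require that (2) is strict for $M=w$.
* If $|w|<s$, take any vertex.

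Such a vertex exists because $\Phi$ is essential.

Put $z'=z+\delta_{w'}-\rho\delta_{w'}$. It is non-negative and satisfies the constraints (2) over $\Sigma_m$, by the choice of $z$. Each constraint involving the symbol $m$ has left side at most $1$. So $z'\in Q_{m+1}$ and $\rho z'=z$. It follows that $b(w')=b^\top z'=0$. ∎

**Proof of Theorem 1(iii).** By Lemma 5, $\pi_m(P)=Q_m$ and $\pi_{m+1}(P)=Q_{m+1}$. In particular, taking preimages in $P$ preserves strict inclusions between faces of $Q_m$, and the stated map is injective.

A vector $f$ fixed by $G_m$ is a combination of the $e_M$ with $M$ over $\Sigma_m$. On $P$, the quantity $x(M)$ is constant if $|M|\le s$, and equals $\sum_{w\supseteq M}(\pi_mx)(w)$ otherwise. So $f^\top x$ is an affine function of $\pi_mx$ on $P$. The same holds with $m+1$ in place of $m$.

*Essential facets give facets.* Let $a^\top z\le\beta$ define an essential facet $\Phi$. Then $F=P\cap\pi_m^{-1}(\Phi)$ is a non-empty, proper, $G_m$-invariant face. Choose $\ell$ fixed by $G_m$ with $\ell^\top x=a^\top\pi_mx-\beta$ on $P$.

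If $F$ is not a facet, then the orthogonal complement of $P^\perp+\mathbb R\ell$ in $F^\perp$ is non-zero and $G_m$-invariant. By Lemma 6, it contains some $f\neq0$ fixed by $G_{m+1}$. On $P$, the function $f^\top x$ is an affine function of $\pi_{m+1}x$, and this affine function vanishes on $Q_{m+1}\cap\rho^{-1}(\Phi)$. Lemma 7 gives $f\in P^\perp+\mathbb R\ell$, a contradiction.

*Every invariant facet arises in this way.* Let $F$ be a $G_m$-invariant facet of $P$. Averaging its defining inequality over $G_m$ shows that $F=P\cap\pi_m^{-1}(\Phi)$ for a proper face $\Phi$ of $Q_m$. Since $F$ is a maximal proper face, so is $\Phi$.

Suppose that $\Phi$ is not essential. Then, for some partial word $w$ over $\Sigma_m$ with $s\le|w|<k$, the arrays in $F$ are exactly those having no row with $m$-trace $w$. Complete $w$ to a word $y$ using the symbol $m$. Then $F$ lies in the proper face $x(y)=0$.

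By Lemma 5, there is an array $x$ such that $\pi_{m+1}x$ equals $\delta_w$ if $|w|>s$, and equals $0$ if $|w|=s$. This array has $x(y)=0$ and has a row with $m$-trace $w$. So $F$ is strictly contained in a proper face, a contradiction. ∎

## 7. Consequences and discussion

For Latin squares, Theorem 1(iii) takes a particularly simple form.

**Corollary 2.** *Consider the convex hull of the partial Latin squares of order $m$. Each of its facet inequalities, other than the $3m^2$ line constraints, defines a facet of the Latin square polytope of every order $n\ge2m+2$ when extended by zero coefficients. These are all the $G_m$-invariant facets.*

The next example shows that the condition $k\le n$ in Theorem 1(ii) cannot be dropped. The only value it excludes is $k=n+1$.

**Example 1.** Let $n\ge5$ be an odd prime power, and let $(k,s,\lambda)=(n+1,2,1)$. Let $K$ consist of the words in $\{0,1\}^k$ with first entry $0$ and an even number of ones. Since $k$ is even, $K$ is a clique, and it is not a star.

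To see that $K$ is maximal, let $w\notin K$. If $w_1\neq0$, some member of $K$ differs from $w$ in the first $k-1$ columns. If $w_1=0$, some member differs from $w$ in the last $k-1$ columns: use a non-binary entry of $w$ to adjust the parity, or complement these columns if $w$ is binary.

Any two distinct rows of an $\mathrm{OA}(n^2,n+1,n,2)$ agree in exactly one column. So an array meeting $K$ omits $(2,\dots,2)$. An array containing $(3,\dots,3)$ also omits $(2,\dots,2)$, but does not meet $K$. The clique face is therefore strictly contained in a proper face, and is not a facet.

For larger index, the case $m=1$ already gives facets beyond those of the linear relaxation.

**Example 2.** Let $k=s+2$ and $\lambda=2h+1$. The polytope $Q_1$ has a coordinate $z_0$ for the zero word, and a coordinate $z_i$ for the zero word with column $i$ erased. Constraints (2) read $z_0+z_i+z_j\le2h+1$ for $1\le i<j\le k$.

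At an integer point, all but the largest of $z_1,\dots,z_k$ are at most $h$. Hence $\sum_{i=0}^kz_i\le kh+1$. Equality holds at the $k+1$ affinely independent points $(0,h,\dots,h)+\delta_i$, so this inequality defines an essential facet. Consequently, for all sufficiently large $n$ and every word $v$,
$$\sum_{y:\ |y\cap v|\ge k-1}x(y)\le kh+1$$
defines a facet of $P$.

Several cases remain open. Part (i) does not cover $\lambda\ge n-1$, nor the parameters for which both of its alternatives fail. For $s\ge3$, part (ii) uses additional columns, and we do not know exactly which non-empty assignment polytopes satisfy its conclusion. In part (iii), the general constant $C$ comes from Theorem 3 and is not explicit. Only Lemma 5 depends on this constant, so any sharper embedding theorem of that form would enlarge the range of (iii).
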